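# A stable learner cannot stay weak: boosting without a vote

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a stable weak learner needs a vote in order to become strong. Suppose the learner has $L_1$-stability $\lambda$, in the sense of Kutin and Niyogi, and edge $\gamma$. Put $L=\lambda/\gamma$. We show that the learner itself, trained on $k$ well-chosen examples, misclassifies an $\exp(-\Omega(k/L^2))$ fraction of the distribution, and that this rate is optimal. We then determine the cost of choosing the examples: $\exp(\Theta(L^2\ln^2(1/\epsilon)))$ calls to the learner are necessary and sufficient to obtain a single hypothesis with mistake rate $\epsilon$. Blind search over subsamples attains this bound. Adaptive reweighting cannot improve the order of the exponent, even if a vote of any fixed size is allowed. As a corollary, we determine the query complexity of approximate equilibria in Lipschitz population games.

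## 1 Introduction

A boosting algorithm does two things: it reweights the training set, and it takes a vote among the resulting hypotheses. We ask whether the vote is needed when the weak learner is stable. We find that one good weighting always exists, and we determine how hard it is to find.

Kutin and Niyogi [13] study AdaBoost [5] for learners with two properties. The learner is *$L_1$-stable*: its real-valued predictions are Lipschitz in the example weights. It is also *weak*: none of its outputs fits a typical training set well. They deduce a generalization bound that does not involve VC dimension. Gao and Zhou [6] extend this line of work to a less restrictive notion of stability. Both papers take the vote as given.

We add the usual assumption of boosting, that the learner has an edge over random guessing on every weighting. The two properties then work against each other. A stable learner with an edge can be weak only through lack of confidence: once its predictions are rounded, some of its outputs are arbitrarily accurate.

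Our main result is Theorem 5.7, which together with Theorem 3.6 shows that the number of calls needed to find such an output is $\exp(\Theta(L^2\ln^2(1/\epsilon)))$. AdaBoost needs only $O(\gamma^{-2}\ln(1/\epsilon))$ calls. So, for a stable learner, the vote is unnecessary for accuracy but saves exponentially many calls. The argument has three parts:

1. Theorem 3.3: some bounded reweighting of the distribution has the property that a typical sample from it yields an accurate hypothesis. This gives the upper bounds.
2. Lemma 4.2: a Lipschitz rule can keep its mistakes away from the current weights, while advancing only two steps at a time along a path.
3. Lemma 5.1: a stable learner can force any successful weighting to spread over $\Omega(L^2\ln(1/\epsilon))$ examples. This leaves room to hide an exponentially long path in a small domain.

The first part adapts an idea from game theory: take an equilibrium, sample from it, and apply concentration. This is the self-purification argument of Kalai [11] and of Azrieli and Shmaya [1], and it is close to the argument of Lipton, Markakis and Mehta [14]. Hanneke et al. [9] study the related problem of selecting data for empirical risk minimizers. Our learners need not minimize anything, and may have infinite VC dimension.

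Most of the work is in the lower bound. Hidden paths surrounded by a layer of reversed flow are due to Hirsch, Papadimitriou and Vavasis [10], and Rubinstein [16] encodes such paths with an error-correcting code. Random zero-sum games were used to rule out sparse solutions by Klein and Young [12], and to rule out pure equilibria in [1]. We combine these devices so that the forced support size becomes the length of the code.

The closest query bound we know is that of Goldberg and Katzman [7], for the different model of binary-action Lipschitz games. It is exponential in the first power of the ratio corresponding to $L$. Our bound has $L^2$ in the exponent and is matched by an algorithm. For population games with $m$ strategies, it gives query complexity $m^{\Theta(\delta^{-2}\ln m)}$ for $\delta$-equilibria (Corollary 5.11). Quasi-polynomial algorithms are known for bimatrix games [14] and for polynomial variational inequalities [2]. The lower bounds for bimatrix games concern running time and rest on complexity conjectures [8, 16]; ours concerns nonlinear payoffs and is unconditional.

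## 2 Preliminaries

We set out the learning framework in Section 2.1, and define stability and boosters in Section 2.2.

### 2.1 Error and mistakes

We follow the notation of [13]. Examples lie in $\mathcal Z=\mathcal X\times\{0,1\}$, which we take to be a standard Borel space. A *hypothesis* is a function $h:\mathcal X\to[0,1]$, and its *cost* on $z=(x,y)$ is $c(h,z)=|h(x)-y|$.

**Definition 2.1** The *error rate* and the *mistake rate* of $h$ under a distribution $D$ are
$$\mathrm{Err}_D(h)=\mathbf E_{z\sim D}\,c(h,z),\qquad \mathrm{Mis}_D(h)=\Pr_{z\sim D}\big(c(h,z)\ge 1/2\big).$$

Thus $\mathrm{Mis}_D(h)$ is the classification error of $h$ after rounding, with ties counted as mistakes.

**Definition 2.2** A *learner* maps each finitely supported distribution $p$ on $\mathcal Z$ to a hypothesis $f_p$. We identify $S\in\mathcal Z^k$ with its empirical distribution, and assume that $f_S(x)$ is measurable in $(S,x)$. We write $\mathcal H_k$ for the set of all $f_p$ with $p$ supported on at most $k$ examples.

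In [13], a learner is called *weak* if $\liminf_m \mathbf E_{S\sim D^m}\inf_{h\in\mathcal H_m}\mathrm{Err}_S(h)>0$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $a_+=\max\{a,0\}$, and $\mathrm{clip}(a)=\min\{a_+,1\}$.

### 2.2 Stability, edge, and boosters

**Definition 2.3 (Kutin and Niyogi [13])** A learner is *$\lambda$-stable* if $\|f_p-f_{p'}\|_\infty\le\lambda\|p-p'\|$ for all $p,p'$.

A learner has *change-one stability $\beta$ at size $k$* if replacing one entry of $S\in\mathcal Z^k$ changes each $c(f_S,z)$ by at most $\beta$. A $\lambda$-stable learner has this property with $\beta=2\lambda/k$.

**Definition 2.4** A learner has *edge $\gamma>0$ on $U\subseteq\mathcal Z$* if $\mathrm{Err}_p(f_p)\le 1/2-\gamma$ for every finitely supported $p$ on $U$. We write $L=\lambda/\gamma$, and assume $L\ge1$.

**Definition 2.5** A *$T$-booster* is a randomized procedure that adaptively submits distributions $p$ to the learner and receives the functions $f_p$. It ends by naming distributions $p_1,\dots,p_T$ and weights $\alpha_i\ge0$ that sum to $1$. Its output is the *vote* $\sum_i\alpha_if_{p_i}$.

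In our upper bound the booster sees $D$ only through random examples. In our lower bound it may know $D$ and use unlimited computation.

**Note 2.6** Shrinking all predictions toward $1/2$ by a common factor scales $\lambda$ and $\gamma$ equally, and does not change the mistakes of any vote. So $L$ is the natural parameter, and every learner can be rescaled to have $\lambda\le1$.

**Example 2.7** Let $\phi$ map $\mathcal X$ into the unit ball of a Hilbert space. Put $v_p=\mathbf E_p[(2y-1)\phi(x)]$ and $f_p(x)=(1+\langle v_p,\phi(x)\rangle)/2$. This learner is $\frac12$-stable, and $\mathrm{Err}_p(f_p)=(1-\|v_p\|_2^2)/2$. It therefore has edge $\mu^2/2$ on any set separated with margin $\mu$ by a hyperplane through the origin.

**Example 2.8** On a set of three examples, let the learner have cost $1$ on a lightest example and cost $0$ on the other two. It has edge $1/6$, yet every output has mistake rate $1/3$ under the uniform distribution. So an unstable learner may really need a vote.

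## 3 Stability and strength

In Section 3.1 we show that a good weighting exists. In Section 3.2 we search for it.

### 3.1 Fixed points

**Lemma 3.1 (Fan [4])** *Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi:\mathcal K\times\mathcal K\to\mathbb R$ be continuous in its first argument, affine in its second, and zero on the diagonal. Then some $a\in\mathcal K$ satisfies $\varphi(a,a')\le0$ for all $a'\in\mathcal K$.*

**Proposition 3.2** *If a $\lambda$-stable learner has edge $\gamma$ on a finite set $S$, then some distribution $p$ on $S$ satisfies $c(f_p,z)\le1/2-\gamma$ for every $z\in S$.*

**Proof:** Apply Lemma 3.1 to $\varphi(p,p')=\mathrm{Err}_{p'}(f_p)-\mathrm{Err}_p(f_p)$, and let $p'$ range over the point masses. ∎

So a stable learner with an edge is never weak if weakness is measured by Mis in place of Err. In Example 2.7, this weighting is the dual solution of the hard-margin support vector machine.

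Proposition 3.2 says nothing about new examples. For those we take a fixed point of the learner's average behavior.

**Theorem 3.3** *Suppose the learner has change-one stability $\beta$ at size $k$. Let $D$ be any distribution, let $\eta\in(0,1)$, and let $\gamma'>0$. Suppose that every distribution $D'\le D/\eta$ satisfies*
$$\mathbf E_{S\sim D'^k}\,\mathrm{Err}_{D'}(f_S)\le 1/2-\gamma'.\tag{1}$$
*Then there is a distribution $D'\le D/\eta$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim D'^k$,*
$$\mathrm{Mis}_D(f_S)\le\eta+\frac1\delta\exp\left(-\frac{2\gamma'^2}{k\beta^2}\right).$$

**Proof:** Let $\mathcal K=\{\psi\in L^2(D):0\le\psi\le1/\eta,\ \int\psi\,dD=1\}$. This set is convex, and it is compact and metrizable in the weak topology. For $\psi\in\mathcal K$, define
$$\bar c_\psi(z)=\int c(f_S,z)\prod_{i=1}^k\psi(z_i)\;dD^k(S).$$

Suppose $\psi_j\to\psi$ weakly. The tensor powers $\psi_j^{\otimes k}$ are uniformly bounded and converge against product functions, so they converge weakly in $L^2(D^k)$. Hence $\bar c_{\psi_j}\to\bar c_\psi$ pointwise, and by bounded convergence also in $L^2(D)$. It follows that
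$$\varphi(\psi,\psi')=\int(\psi'-\psi)\,\bar c_\psi\,dD$$
is continuous in $\psi$. By Lemma 3.1 and (1), there is a $\psi\in\mathcal K$ with
$$\int\psi'\bar c_\psi\,dD\le\int\psi\,\bar c_\psi\,dD\le 1/2-\gamma'\qquad\text{for all }\psi'\in\mathcal K.$$

Let $D'=\psi D$ and $E=\{z:\bar c_\psi(z)>1/2-\gamma'\}$. Then $D(E)<\eta$, since otherwise $\psi'=1_E/D(E)$ would violate the last display. For $z\notin E$, McDiarmid's inequality [15] gives
$$\Pr_{S\sim D'^k}\big(c(f_S,z)\ge1/2\big)\le\exp\big(-2\gamma'^2/(k\beta^2)\big).$$
Integrate over $z\notin E$ with respect to $D$, and apply Markov's inequality. ∎

The theorem allows label noise, since (1) concerns only bounded reweightings. It also shows that, for a fixed $\gamma'$, stability $\beta=o(k^{-1/2})$ is enough to make the second term vanish.

### 3.2 Boosting by selection

In this section the learner is $\lambda$-stable and has edge $\gamma$ on a set $U$ with $D(U)=1$.

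**Lemma 3.4** *If $k\ge4L$, then for every $\eta$ Theorem 3.3 applies with $\gamma'=\gamma/2$ and $\beta=2\lambda/k$. Its exponential term is then $\exp(-k/(8L^2))$.*

**Proof:** We use the exchange argument of Bousquet and Elisseeff [3]. Let $S\sim D'^k$, and let $S'$ be $S$ with $z_1$ replaced by an independent copy. Then
$$\mathbf E\,\mathrm{Err}_{D'}(f_S)=\mathbf E\,c(f_{S'},z_1)\le\mathbf E\,c(f_S,z_1)+\frac{2\lambda}k=\mathbf E\,\mathrm{Err}_S(f_S)+\frac{2\lambda}k\le\frac12-\frac\gamma2 .$$
∎

**Corollary 3.5** *If $k\ge4L$, then some $S\in U^k$ has $\mathrm{Mis}_D(f_S)\le2\exp(-k/(8L^2))$.*

**Proof:** Take $\delta=2/3$ and $\eta=\frac12\exp(-k/(8L^2))$. ∎

**Theorem 3.6** *For $\epsilon\le1/2$, there is a $1$-booster that makes $\exp(O(L^2\ln^2(1/\epsilon)))$ non-adaptive calls, draws $O(L^2\ln^2(1/\epsilon)/\epsilon)$ examples, and with probability at least $9/10$ outputs a hypothesis with mistake rate at most $\epsilon$.*

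**Proof:** Let $k=\lceil8L^2\ln(80/\epsilon)\rceil$ and $m=\lceil8k/\epsilon\rceil$. Draw $m$ examples and call the learner on every subsample of size $k$. The number of calls is $Q=\binom mk\le(25/\epsilon)^k$. Return the hypothesis with the fewest mistakes on $m'=\lceil(32/\epsilon)\ln(100Q)\rceil$ fresh examples.

For the analysis, let $D'=\psi D$ be given by Theorem 3.3 with $\eta=\epsilon/4$. Mark each of the $m$ examples $z$ independently with probability $\eta\psi(z)$. The number marked is binomial with mean at least $2k$, so it is less than $k$ with probability at most $e^{-k/4}<1/100$.

Given which positions are marked, the marked examples are independent draws from $D'$. Taking $\delta=1/20$, we see that the first $k$ of them yield mistake rate at most $\epsilon/2$ with probability at least $19/20$.

Finally, consider any candidate whose mistake rate is at most $\epsilon/2$ or more than $\epsilon$. By the Chernoff bounds, its observed rate falls on the wrong side of $3\epsilon/4$ with probability at most $e^{-\epsilon m'/32}\le1/(100Q)$. The total probability of failure is at most $7/100$. ∎

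## 4 Evasion

A learner with an edge must put its mistakes where the weight is small. To delay a booster, it must do so continuously while revealing little. In this section we solve an abstract version of that problem.

Let $\mathbb N=\{0,1,\dots\}$. Let $\Sigma_n$ be the convex set of finitely supported $\nu:\mathbb N^n\to[0,\infty)$ of total mass at most $1$. For $J\in\mathbb N^n$, let $|J|$ be its largest coordinate. The *height* of a vector indexed by $\mathbb N^n$ is the largest $|J|$ in its support; the zero vector has height $0$.

**Lemma 4.1** *There are an absolute constant $C_0$ and a map $w:\Sigma_1\to[0,1]^{\mathbb N}$ such that, for all $\nu,\nu'$:*

1. *$w(\nu)$ has at most three nonzero entries, and one of them equals $1$;*
2. *$\langle\nu,w(\nu)\rangle\le19/20$;*
3. *$\|w(\nu)-w(\nu')\|_\infty\le C_0\|\nu-\nu'\|$;*
4. *the height of $w(\nu)$ exceeds that of $\nu$ by at most $2$.*

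**Proof:** Let $d=1-\max_j(\nu_j+\nu_{j+1})$, and let $j$ attain the maximum. The mass outside $\{j,j+1\}$ is at most $d$. When $d<1/4$, define
$$a=\frac{\sum_i i\,(\nu_i-1/4)_+}{\sum_i(\nu_i-1/4)_+},\qquad b=\big(a+2-4\,\mathrm{clip}(20d-1)\big)_+ .$$
Only $j$ and $j+1$ contribute to these sums. So $a\in[j,j+1]$, and the denominator exceeds $1/4$. Put
$$w_i(\nu)=\max\Big\{\mathrm{clip}(20d-2)\,1_{i=0},\ \ \mathrm{clip}(4-20d)\,\mathrm{clip}(2-2|i-b|)\Big\},$$
where the second term is read as $0$ when $d\ge1/5$. As $d$ grows, $w$ first points ahead of $\nu$, then slides behind it, and finally returns to the origin.

*Property 1.* The support lies in $\{0,\lfloor b\rfloor,\lceil b\rceil\}$. If $d\le3/20$, the entry nearest to $b$ equals $1$. Otherwise $w_0=1$.

*Property 2.* We bound the $\nu$-mass of the support of $w$, in three cases.

- If $d\le1/20$, the support lies in $[j+2,\infty)$, so its mass is at most $d$.
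- If $1/10<d<1/5$ and $b>0$, then $b=a-2\le j-1$. The support lies in $[0,j-1]$, so its mass is again at most $d$.
- In every other case, $d>1/20$ and the support lies within two consecutive integers. Its mass is at most $1-d<19/20$.

*Property 3.* The function $d$ is $1$-Lipschitz. Near a point with $d<1/4$, the same pair $\{j,j+1\}$ keeps mass above $3/4$, so $a$ is locally $4$-Lipschitz there. On the set $d>1/5$, the map $w$ is constant. Thus $w$ is locally Lipschitz with an absolute constant, and convexity of $\Sigma_1$ makes the bound global.

*Property 4.* We have $b\le a+2$, and $a$ is an average of indices in the support of $\nu$. ∎

We next reduce the constant $19/20$ by applying the lemma one coordinate at a time.

**Lemma 4.2** *There is an absolute constant $C_1$ such that, for each $n\ge1$, some map $W:\Sigma_n\to[0,1]^{\mathbb N^n}$ satisfies:*

1. *$W(\nu)$ has at most $3^n$ nonzero entries, and one of them equals $1$;*
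2. *$\langle\nu,W(\nu)\rangle\le(19/20)^n$;*
3. *$\|W(\nu)-W(\nu')\|_\infty\le C_1^n\|\nu-\nu'\|$;*
4. *the height of $W(\nu)$ exceeds that of $\nu$ by at most $2$.*

**Proof:** Let $\nu^0=\nu$. For $i=1,\dots,n$, let $w^i$ be the result of applying $w$ to the $i$th marginal of $\nu^{i-1}$, and put
$$\nu^i_J=\tfrac{20}{19}\,\nu^{i-1}_J\,w^i_{J_i}.$$
By Lemma 4.1, $\nu^i\in\Sigma_n$. Define $W_J=\prod_iw^i_{J_i}$.

Property 1 is immediate. Property 2 holds because $\langle\nu,W\rangle=(19/20)^n\|\nu^n\|$. Property 4 holds because the support of each $\nu^i$ lies in that of $\nu$. For Property 3, combine
$$\|\nu^i-\nu'^i\|\le\tfrac{20}{19}(1+C_0)\|\nu^{i-1}-\nu'^{\,i-1}\|\quad\text{and}\quad\|W-W'\|_\infty\le C_0\sum_i\|\nu^{i-1}-\nu'^{\,i-1}\|.$$
∎

## 5 The cost of dispensing with the vote

We define a family of learners in Section 5.1 and bound the progress of a booster against it in Section 5.2. The main theorem follows in Section 5.3.

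### 5.1 Definition of the learner

Fix $T\ge1$, and put
$$n=\lceil20\ln(8T)\rceil,\qquad R=8T\cdot3^n,\qquad\rho=\frac1{6R^2}.$$
Then $(19/20)^n\le1/(8T)$. The construction has two further parameters, positive integers $\sigma$ and $r$. For fixed $T$ they will be of order $L^2$ and $\ln(1/\epsilon)$. Put
$$q=16^r,\qquad s=r\sigma,\qquad t=\frac{\rho}{8\sqrt{\sigma T}},\qquad\ell=\frac{2^{19}sT}{\rho^2}.$$

Call a quantity *moderate* if it is at most $(2T)^C$ for an absolute constant $C$. The quantities $n$, $R$, $1/\rho$, $C_1^n$ and $\ell/s$ are moderate. We assume
$$r\ge10n,\qquad q\ge(e\ell/s)^2,\qquad q\ge q_0,\tag{2}$$
where $q_0$ is a large absolute constant. These conditions hold for all $r\ge r_0$, for some $r_0=O(\ln 2T)$. They imply $q\ge(2eR)^2\ge2T+4$.

The domain is $\mathcal X=P\cup Y$. Here $P=[\ell]\times[q]$, and $Y$ is a disjoint set of $\ell q^4$ *guards*. Every label is $0$, so the cost of $h$ at $x$ is $h(x)$; from now on $y$ denotes a guard. The distribution $D$ spreads mass $1/2$ uniformly on $P$ and mass $1/2$ uniformly on $Y$.

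A *word* is a subset of $P$ with exactly one point in each column $\{i\}\times[q]$. The learner will err on many guards when the weights are concentrated, and on part of a word otherwise.

**Lemma 5.1** *There is a matrix $M\in\{\pm1\}^{Y\times P}$ with the following properties.*

*(a) If $a\in[0,\infty)^P$ has mass at least $\rho/2$ on some set of at most $sT$ points, then $(Ma)_y\ge2t$ for at least $|Y|/q$ guards $y$.*

*(b) At least half of all words are good. Here a word $V$ is* good *if, for every $\mu\in[0,\infty)^Y$, at least $\ell/4$ points $x\in V$ satisfy $\sum_y\mu_y(M_{yx}-t)\le0$.*

**Proof:** Choose the entries of $M$ independently and uniformly.

*Proof of (a):* Fix $a$, and let $\xi$ be uniform in $\{\pm1\}^P$. Enlarge the given set to exactly $sT$ points and split it into $r$ blocks of size $\sigma T$. For a block $I$, the symmetric variable $X=\sum_{x\in I}\xi_xa_x$ satisfies
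$$\mathbf EX^2\ge\frac{a(I)^2}{\sigma T},\qquad\mathbf EX^4\le3(\mathbf EX^2)^2.$$
The Paley–Zygmund inequality gives $\Pr(X^2\ge\mathbf EX^2/4)\ge3/16$. Hence $X\ge a(I)/(2\sqrt{\sigma T})$ with probability at least $3/32$. The points outside the blocks contribute a nonnegative amount with probability at least $1/2$. By independence, and since $r\ge4$,
$$\Pr\big(\langle\xi,a\rangle\ge2t\big)\ge\tfrac12(3/32)^r\ge2/q.$$

For a class of VC dimension $d$ and $m$ independent samples, the expected largest gap between frequency and probability is $O(\sqrt{d/m})$ [17, Section 8.3]. Apply this to half-spaces of $\mathbb R^P$ and the rows of $M$. We have $d=\ell q+1$ and $m=\ell q^4$, so the expected gap is $O(q^{-3/2})$. This is at most $1/(2q)$ if $q_0$ is large. So, with probability at least $1/2$, every gap is at most $1/q$, and (a) holds for all $a$ at once. □

*Proof of (b):* Let $j=8/t^2$. This is an integer, and $\ell=1024rj$. Fix a word $V$.

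If $V$ is not good, then some probability vector $\mu$ has $(\mu^\top M)_x>t$ at more than $3\ell/4$ points of $V$. Draw $j$ guards independently from $\mu$, and let $\hat\mu$ be their empirical distribution. At each of those points, Chebyshev's inequality gives
$$\Pr\big((\hat\mu^\top M)_x\le0\big)\le\frac1{jt^2}=\frac18.$$
So some multiset of $j$ guards has $(\hat\mu^\top M)_x>0$ at more than $5\ell/8$ points of $V$.

Now fix a multiset and let $M$ be random. The events $(\hat\mu^\top M)_x>0$ are independent over $x$, and each has probability at most $1/2$. By Hoeffding's inequality, more than $5\ell/8$ of them occur with probability at most $e^{-\ell/32}=e^{-32rj}$. The number of multisets is at most
$$(2e|Y|/j)^j=(2048\,e\,r\,q^4)^j\le e^{22rj}.$$
Hence $V$ fails to be good with probability at most $e^{-10}$. By Markov's inequality, (b) fails with probability at most $2e^{-10}$. □

The two failure probabilities sum to less than $1$. ∎

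Fix such an $M$. For a distribution $p$ on $\mathcal X$, let $\mathrm{top}(p)$ be the largest mass that $p$ gives to $s$ points of $P$. Let
$$N=\lfloor q^{s/(5n)}\rfloor-1,\qquad\mathcal J=\{0,\dots,N\}^n,$$
so that $|\mathcal J|\le q^{s/5}$. A *code* is a family $(V_J)_{J\in\mathcal J}$ of good words. It is *separated* if $|V_J\cap V_{J'}|<s$ whenever $J\ne J'$. Define
$$\nu_J(p)=\big(p(V_J)-1/R\big)_+\ \text{ for }J\in\mathcal J,\qquad\nu_J(p)=0\ \text{ otherwise}.$$

**Lemma 5.2** *If the code is separated and $\mathrm{top}(p)<3\rho$, then $\nu(p)$ lies in $\Sigma_n$ and has fewer than $2R$ nonzero entries.*

**Proof:** Take any $i$ words with $\nu_J(p)>0$, where $1\le i\le2R$. Each pairwise intersection has mass less than $3\rho$. By inclusion–exclusion, the masses of the $i$ words sum to at most
$$1+\frac{3\rho i^2}{2}=1+\frac{i^2}{4R^2}\le1+\frac i{2R}.$$
The corresponding entries of $\nu(p)$ therefore sum to at most $1-i/(2R)$. This sum is positive, so $i<2R$. Both claims follow. ∎

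We can now define the learner associated with a separated code. It looks only at the marginal of its input on $\mathcal X$, which we also call $p$. Let
$$\theta(p)=\mathrm{clip}\big(2-\mathrm{top}(p)/\rho\big),\qquad F_x(p)=\theta(p)\max_{J\in\mathcal J}\,W_J(\nu(p))\,1_{x\in V_J},$$
with $F(p)=0$ when $\theta(p)=0$. For $y\in Y$ and $x\in P$, let
$$G_y(p)=\frac2t\sum_{x'\in P}p_{x'}(M_{yx'}-t),\qquad G_x(p)=-\frac2t\sum_{y'\in Y}p_{y'}(M_{y'x}-t).$$
The learner is
$$f_p=\tfrac12+\gamma\big(G(p)+4T\,F(p)-2\big).\tag{3}$$

### 5.2 Bounding the progress of a booster

**Lemma 5.3** *There is a moderate $K\ge1$, depending only on $T$, with the following property. If $\lambda\le1$ and $K\sqrt\sigma\le L/4$, then the learner (3) is $\lambda$-stable, takes values in $[1/4,3/4]$, and has edge $\gamma$ on $\mathcal X\times\{0\}$.*

**Proof:** All Lipschitz constants here are from $\ell_1$ to $\ell_\infty$. The map $G$ is given by an antisymmetric matrix whose entries are at most $4/t=32\sqrt{\sigma T}/\rho$ in absolute value. So $G$ is bounded by $4/t$, is $(4/t)$-Lipschitz, and satisfies $\langle p,G(p)\rangle=0$.

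On the open set $\mathrm{top}(p)<3\rho$, Lemma 5.2 gives $\|\nu(p)-\nu(p')\|\le4R\|p-p'\|$. So $F$ is $(1/\rho+4RC_1^n)$-Lipschitz there. On the open set $\mathrm{top}(p)>2\rho$, it vanishes. By convexity of the simplex, the same Lipschitz constant holds globally.

Take
$$K=32\sqrt T/\rho+4T(1/\rho+4RC_1^n)+2.$$
Then both the Lipschitz constant of $p\mapsto f_p$ and $\|f_p-1/2\|_\infty$ are at most $\gamma K\sqrt\sigma\le\lambda/4$.

It remains to check the edge. When $\theta(p)>0$, Lemma 4.2 gives
$$\langle p,F(p)\rangle\le\sum_{J\in\mathcal J}W_J\,p(V_J)\le\langle\nu,W\rangle+\frac{3^n}R\le\frac1{4T}.$$
The bound is trivial when $\theta(p)=0$. Hence $\langle p,f_p\rangle\le1/2-\gamma$. ∎

For the rest of Section 5.2 we assume the hypotheses of Lemma 5.3. Call $p$ *stalled* if $\theta(p)<1$, or if $\nu(p)$ has height at most $N-2$.

**Lemma 5.4** *If $p_1,\dots,p_T$ are stalled, then every vote $h=\sum_i\alpha_if_{p_i}$ has $\mathrm{Mis}_D(h)\ge1/(8q)$.*

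**Proof:** Let $\bar p=\sum_i\alpha_ip_i$. Since $G$ is linear, $h$ makes a mistake wherever
$$G(\bar p)+4T\sum_i\alpha_iF(p_i)\ge2.$$
Recall that $F\ge0$.

Suppose first that the indices with $\theta(p_i)<1$ carry at least half of the weight $\alpha$. Each such $p_i$ has $\mathrm{top}(p_i)>\rho$. So $\bar p$ has mass at least $\rho/2$ on at most $sT$ points of $P$. By Lemma 5.1(a), at least $|Y|/q$ guards have $G_y(\bar p)\ge(2/t)(2t-t)=2$. These guards have $D$-measure at least $1/(2q)$.

Otherwise, some $i$ has $\theta(p_i)=1$ and $\alpha_i\ge1/(2T)$. As $p_i$ is stalled, Lemma 4.2 gives a $J$ with $|J|\le N$ and $W_J(\nu(p_i))=1$. Thus $4T\alpha_iF(p_i)\ge2$ on $V_J$. Since $V_J$ is good, $G_x(\bar p)\ge0$ on at least $\ell/4$ of its points. These points have $D$-measure at least $1/(8q)$. ∎

We next show that a word is hard to guess.

**Lemma 5.5** *Let $V$ be uniform among the good words.*

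*(a) For any fixed word $V'$, we have $\Pr(|V\cap V'|\ge s)\le2q^{-s/2}$.*

*(b) For any fixed $p$ with $\theta(p)>0$, we have $\Pr(p(V)>1/R)\le2q^{-s}$.*

**Proof:** At least half of the words are good. So it suffices to prove the bounds without the factor $2$ when $V$ is uniform among all words.

For (a), the probability is at most $\binom\ell sq^{-s}\le(e\ell/(sq))^s\le q^{-s/2}$, by (2).

For (b), discard the $s$ heaviest points of $P$. They have total mass at most $2\rho\le1/(2R)$, and each remaining point of $P$ has mass at most $b=2\rho/s$. The remaining mass in $V$ is a sum $X$ of $\ell$ independent variables in $[0,b]$, with $\mathbf EX\le1/q$. If $p(V)>1/R$, then $X\ge v:=1/(2R)$. The Chernoff bound $\Pr(X\ge v)\le(e\,\mathbf EX/v)^{v/b}$ gives
$$\Pr(X\ge v)\le(2eR/q)^{3Rs/2}\le q^{-3Rs/4}\le q^{-s}.$$
∎

**Lemma 5.6** *For every $T$-booster making at most $q^{s/(10n)}$ calls, there is a separated code for which, with probability at least $4/5$, all $T$ distributions named by the booster are stalled.*

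**Proof:** We may assume that the booster makes exactly $Q=\lfloor q^{s/(10n)}\rfloor$ calls, whatever answers it receives. We count the $T$ distributions it names as calls $Q+1,\dots,Q+T$. By (2), $q^{s/(10n)}\ge q\ge2T+4$, and therefore $Q+T\le N/2$.

Draw the words $V_J$ independently and uniformly from the good words. Consider a *simulated run*, in which the $i$th call is answered by (3) after setting to zero all entries $\nu_J(p)$ with $|J|>2(i-1)$. If the truncated vector is not in $\Sigma_n$, we use $F=0$.

By Property 4 of Lemma 4.2, the $i$th answer depends only on the $i$th call and the words with $|J|\le2i$. By induction, the $i$th call is a function of the booster's coins and the words with $|J|\le2(i-1)$. It is therefore independent of all the other words.

There are two bad events.

- For some $i$, the $i$th call $p$ of the simulated run has $\theta(p)>0$ and $p(V_J)>1/R$ for some $J$ with $|J|>2(i-1)$. By Lemma 5.5(b), this has probability at most $(Q+T)\,|\mathcal J|\cdot2q^{-s}\le2q^{-3s/5}\le1/10$.
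- The code is not separated. By Lemma 5.5(a), this has probability at most $|\mathcal J|^2q^{-s/2}\le q^{-s/10}\le1/10$.

If neither occurs, then truncation never changes an answer, so the simulated run is the true run. Moreover, each call has $\theta(p)=0$, or else $\nu(p)$ has height at most $2(Q+T-1)\le N-2$. So, with probability at least $4/5$, the code is separated and all the named distributions are stalled. Averaging over the code completes the proof. ∎

### 5.3 Main theorem

**Theorem 5.7** *There is an absolute constant $C$ with the following property. Let $T\ge1$, $0<\lambda\le1$, $L=\lambda/\gamma\ge(2T)^C$, and $0<\epsilon\le(2T)^{-C}$. Then there is a noiseless distribution $D$ with finite support such that, for every $T$-booster making at most*
$$\exp\left(\frac{L^2\ln^2(1/\epsilon)}{(2T)^C}\right)$$
*calls, there is a $\lambda$-stable learner with edge $\gamma$ on the support of $D$ for which the booster's output has mistake rate greater than $\epsilon$ with probability at least $4/5$.*

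**Proof:** Let $\sigma=\lfloor(L/(4K))^2\rfloor$, and let $r$ be the largest integer with $8\cdot16^r<1/\epsilon$. If $C$ is large, then
$$\sigma\ge\frac{L^2}{32K^2}\ge1,\qquad r\ge r_0,\qquad r=\Omega(\ln(1/\epsilon)).$$
By Lemma 5.3, every separated code gives a $\lambda$-stable learner with edge $\gamma$. Since $K$ and $n$ are moderate,
$$\ln q^{s/(10n)}=\frac{\sigma r^2\ln16}{10n}\ge\frac{L^2\ln^2(1/\epsilon)}{(2T)^C}$$
for large $C$. Lemmas 5.6 and 5.4 now give a learner for which, with probability at least $4/5$, the output has mistake rate at least $1/(8q)>\epsilon$. ∎

Theorems 3.6 and 5.7 together give the following.

**Corollary 5.8** *Fix $T\ge1$. For all sufficiently large $L$ and $1/\epsilon$, the number of calls a $T$-booster needs to reach mistake rate $\epsilon$ with probability $9/10$, in the worst case over distributions and over learners with $\lambda/\gamma=L$, is*
$$\exp\big(\Theta(L^2\ln^2(1/\epsilon))\big).$$

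**Note 5.9** The learners (3) have cost at least $1/4$ everywhere, so they are both stable and weak in the sense of [13]. Started from $D$, AdaBoost brings any of them to mistake rate $\epsilon$ in $\lceil\ln(1/\epsilon)/(2\gamma^2)\rceil$ calls [5].

The constant target is only a convenience. For any target $g:\mathcal X\to\{0,1\}$, the learner $|g-f_p|$ has the same costs.

The same construction shows that Corollary 3.5 is sharp.

**Corollary 5.10** *There is an absolute constant $C$ such that, whenever $\lambda\le1$, $L\ge C$ and $k\ge L^2$, there are a distribution $D$ and a $\lambda$-stable learner with edge $\gamma$ on its support for which*
$$\mathrm{Mis}_D(h)\ge\exp(-Ck/L^2)\qquad\text{for every }h\in\mathcal H_k.$$

**Proof:** Take $T=1$, $\sigma=\lfloor(L/(4K))^2\rfloor$ and $r=\max\{r_0,\lceil k/\sigma\rceil\}$. Then $s\ge k$ and $r=O(k/L^2)$. A separated code exists by the proof of Lemma 5.6.

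Let $p$ have at most $k$ support points. If $\theta(p)=1$, then $p(P)=\mathrm{top}(p)\le\rho<1/R$, so $\nu(p)=0$. Thus $p$ is always stalled, and Lemma 5.4 gives $\mathrm{Mis}_D(f_p)\ge16^{-r}/8$. ∎

Finally, we translate the result into the language of games. A *Lipschitz population game* with $m$ strategies is a map $v$ from distributions on $[m]$ to $[0,1]^m$ such that $\|v(p)-v(p')\|_\infty\le\|p-p'\|$. A *$\delta$-equilibrium* is a $p$ with $\max_iv_i(p)<\langle p,v(p)\rangle+\delta$. A query at $p$ returns the whole vector $v(p)$.

**Corollary 5.11** *There is an absolute constant $\delta_0>0$ such that, for $m^{-1/3}\le\delta\le\delta_0$, the deterministic and randomized query complexities of finding a $\delta$-equilibrium are both $m^{\Theta(\delta^{-2}\ln m)}$.*

**Proof:** For the upper bound, label every strategy $0$ and put
$$f_p(i)=\tfrac12+\tfrac14\big(v_i(p)-\langle p,v(p)\rangle-\delta\big).$$
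This learner is $\frac34$-stable with edge $\delta/4$, so $L=3/\delta$. The hypothesis $f_p$ makes no mistake exactly when $p$ is a $\delta$-equilibrium. Apply Corollary 3.5 with $D$ uniform and $k=\lceil8L^2\ln(4m)\rceil$. Some $S\in[m]^k$ has mistake rate below $1/m$, and hence zero. It suffices to query all $m^k$ of these distributions.

For the lower bound, take $T=1$, $\lambda=1$, $\gamma=\delta$ and $\sigma=\lfloor(4K\delta)^{-2}\rfloor$. Let $r$ be the largest integer with $q^5\le m^{1/3}$. If $\delta_0$ is small, then $r\ge r_0$, $r=\Theta(\ln m)$ and $\sigma=\Theta(\delta^{-2})$. By (2),
$$|\mathcal X|\le2\ell q^4\le\sigma q^5\le m.$$
Let $v(p)=f_p$ be given by (3), duplicating strategies until there are exactly $m$. Because the learner has edge $\delta$, a $\delta$-equilibrium makes no mistakes, so by Lemma 5.4 it is not stalled. By Lemma 5.6, finding one with probability above $1/5$ takes more than $q^{s/(10n)}=\exp(\Omega(\delta^{-2}\ln^2m))$ queries. ∎

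## 6 Conclusions

Stability limits how weak a learner with an edge can be. In the worst case, its best hypothesis on $k$ examples has mistake rate $\exp(-\Theta(k/L^2))$. Finding a hypothesis with mistake rate $\epsilon$ costs $\exp(\Theta(L^2\ln^2(1/\epsilon)))$ calls, and trying all subsamples of a small pool is optimal up to the constant in the exponent.

Two questions remain open. First, Theorem 5.7 gives an exponential lower bound for votes of size up to a small power of $\min\{L,1/\epsilon\}$, but we have not determined the correct power of $T$. Second, our lower bounds are tight in terms of the ratio $L$, but they use learners with $\lambda\le1$. We do not know whether the exponent is still quadratic in $L$ when $\gamma$ is held fixed and $\lambda$ grows.

## References

[1] Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research*, 38(2):350–357, 2013.

[2] M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

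[3] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[4] K. Fan. A minimax inequality and applications. In *Inequalities III*, pages 103–113. Academic Press, 1972.

[5] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[6] W. Gao and Z.-H. Zhou. Approximation stability and boosting. In *Algorithmic Learning Theory*, 2010.

[7] P. Goldberg and M. Katzman. Lower bounds for the query complexity of equilibria in Lipschitz games. arXiv:2107.03898, 2021.

[8] N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136, 2026.

[9] S. Hanneke, S. Moran, A. Shlimovich, and A. Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.

[10] M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5(4):379–416, 1989.

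[11] E. Kalai. Large robust games. *Econometrica*, 72(6):1631–1665, 2004.

[12] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4):1154–1172, 2015.

[13] S. Kutin and P. Niyogi. The interaction of stability and weakness in AdaBoost. Technical report, University of Chicago, 2001.

[14] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *Proc. 4th ACM Conference on Electronic Commerce*, 2003.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 2016.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
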